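# The Exact Rate of Biased Variance Reduction on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shestakov, Parfenov and Beznosikov (2025) showed that one recursive bound on the error of a gradient estimator, biased or not, gives the usual rates for non-convex and Polyak–Łojasiewicz problems. We determine what it gives for smooth convex problems. With a fixed step size $\gamma$, the worst-case gap after $T$ steps is not of order $1/T$. It is of exact order $T^{-\sqrt{1-\nu\gamma^2L^2}}$, where $\nu$ is the constant of the estimator. The same proof settles the convex rate of gradient descent with relative error $\theta$, which is $T^{-\sqrt{1-\theta^2}}$, and with a biased compressor of parameter $\delta$, which is $T^{-1/\sqrt\delta}$. Concrete methods are affected. Top-$k$ gradient descent does not have the rate $1/T$, and adaptive EF21 has no polynomial rate when only the average of the local functions is convex. When every local function is convex, we prove the rate $1/T$ for EF21 without assuming bounded iterates.

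## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex and smooth, and the scheme
$$x^{t+1}=x^t-\gamma_t g^t,\tag{1}$$
where $g^t$ is a cheap estimate of $\nabla f(x^t)$. Many of the best estimators are biased. Examples are PAGE (Li et al., 2021) for finite sums, EF21 (Richtárik et al., 2021) for distributed problems, and JAGUAR (Veprikov et al., 2024) among coordinate methods.

Shestakov et al. (2025) describe these estimators and their unbiased counterparts by one assumption, which says that the error contracts unless the iterate moves. They derive non-convex and Polyak–Łojasiewicz (PL) guarantees, propose adaptive step sizes, and conclude that unbiasedness can be dropped. Their experiments are convex, but their theory contains no bound on $f(x^T)-f_*$ for general convex functions. For unbiased variance reduction, the rate $O(\|x^0-x^*\|^2/T)$ is a basic result.

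We show that this rate does not survive the removal of unbiasedness, and we find the rate that replaces it. Errors that are small compared with the steps can push the iterates steadily away from the minimizer while the function value keeps falling. The effect compounds across time scales and changes the exponent.

## 2 Related Work

### Unified Analyses and Convexity

Gorbunov et al. (2020) and Khaled et al. (2023) treat unbiased estimators, and the latter covers general convex problems. Driggs et al. (2022) obtain convex rates for biases with a special algebraic form. Nazykov et al. (2024) allow general biases in Frank–Wolfe methods, where the domain is bounded. Recent work gives unified high-probability bounds (Luo et al., 2026) and non-convex lower bounds under additive bias (Shyam and Bullins, 2026).

The original analysis of EF21 covers non-convex and PL functions. Berg Thomsen et al. (2026) give tight Lyapunov analyses of error feedback. General convex rates under biased compression are known for other feedback mechanisms (Stich and Karimireddy, 2020; Gao et al., 2024).

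### Relative Errors and Greedy Methods

Gradients with bounded relative error are a classical model (Polyak, 1987), which includes biased compression (Beznosikov et al., 2023). Sharp linear rates are known under strong convexity (de Klerk et al., 2020). For convex functions, Vernimmen and Glineur (2025) bound the gradient norm in terms of the initial gap. The textbook argument gives a gap of order $1/T$ in terms of the radius of a sublevel set, but $\|x^0-x^*\|$ does not control that radius. We know of no earlier determination of the rate in terms of $\|x^0-x^*\|$.

The closest phenomenon occurs in greedy approximation. There, growth of the $\ell_1$ norm of the coefficients slows down matching pursuit (DeVore and Temlyakov, 1996; Livshitz and Temlyakov, 2003; Klusowski and Siegel, 2023). Temlyakov (2000) proves upper bounds whose exponent depends on a weakness parameter. Those results concern quadratic losses and dictionaries, and they do not imply ours.

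## 3 Our Contribution

- **Exact exponent.** We prove matching upper and lower bounds for (1) under the unified assumption, for every step size allowed by the non-convex theory (Theorems 1 and 2). Even the best constant step for a given horizon achieves only $\sqrt{\log T}/T$ (Theorem 3).
- **Relative errors.** We obtain the exact convex rate of gradient descent with relative errors and with biased compressors (Theorem 5).
- **Concrete methods.** Top-$k$ gradient descent and EF21 both lose a power of $T$. For EF21 with adaptive step sizes, the exponent can be arbitrarily close to zero (Theorems 6 and 7).
- **A condition that restores $1/T$.** A refinement of the unified assumption gives the rate $1/T$ for the last iterate (Theorem 4). EF21, PAGE and JAGUAR satisfy it when the components are convex.

## 4 Main Part

**Notation.** The function $f$ is convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. It has a minimizer $x^*$ with $\|x^0-x^*\|\le R$. We write
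$$F_t=f(x^t)-f(x^*),\qquad \nabla_t=\nabla f(x^t),\qquad e^t=g^t-\nabla_t .$$
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. As usual in first-order complexity, rates are uniform over the dimension, so a hard instance may depend on $T$.

### Unified Assumption

Let $\mathcal F_t$ be the history before $g^t$ is drawn.

**Assumption 1** (Shestakov et al., 2025). There are $A,B,C\ge0$, $\rho_1,\rho_2\in(0,1]$ and a random sequence $\sigma_t^2$ such that, for all $t\ge1$,
$$\begin{aligned}
\mathbb E[\|e^t\|^2\mid\mathcal F_t]&\le(1-\rho_1)\|e^{t-1}\|^2+A\sigma_{t-1}^2+BL^2\|x^t-x^{t-1}\|^2,\\
\mathbb E[\sigma_t^2\mid\mathcal F_t]&\le(1-\rho_2)\sigma_{t-1}^2+CL^2\|x^t-x^{t-1}\|^2 .
\end{aligned}$$

Put
$$\nu=\frac{B\rho_2+AC}{\rho_1\rho_2},\qquad \rho=\min\{\rho_1,\rho_2\},\qquad S_t=\mathbb E\Big[\frac{\|e^t\|^2}{\rho_1}+\frac{A\sigma_t^2}{\rho_1\rho_2}\Big].$$
We assume $\nu>0$ and $S_0<\infty$. The start is *exact* if $S_0=0$. A constant step size $\gamma>0$ is *admissible* if
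$$\gamma L+\nu\gamma^2L^2\le1 .$$
This is the condition used in the non-convex analysis, and it holds whenever $\gamma\le 1/(L(1+\sqrt\nu))$. For an admissible step size, define
$$\theta=\gamma L\sqrt\nu\in(0,1),\qquad p=\sqrt{1-\theta^2}.$$

We also use a stronger assumption.

**Assumption 2.** Assumption 1 holds with $L^2\|x^t-x^{t-1}\|^2$ replaced by the smaller quantity $L\langle\nabla_t-\nabla_{t-1},x^t-x^{t-1}\rangle$.

### Convergence Guarantees

The first two theorems are the main result.

**Theorem 1.** Under Assumption 1, for every admissible $\gamma$ and every $\tau\ge1/\rho$, scheme (1) satisfies
$$\mathbb E F_T\le\frac{52}{p^4}\Big(F_0+\frac{R^2}{\gamma\tau}+\frac{\gamma S_0}{\theta^2}\Big)\Big(1+\frac T\tau\Big)^{-p}.$$

**Theorem 2.** Fix any constants in Assumption 1, any $L,R>0$ and any admissible $\gamma$. For every $T\ge1$ there are a convex $L$-smooth function in dimension $O(T)$ and a deterministic estimator, satisfying Assumption 1 with an exact start, such that
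$$F_T\ge\frac{p^3\theta^2\rho^2}{49}\cdot\frac{LR^2}{(1+\gamma LT)^{p}} .$$

Thus the worst-case exponent is exactly $\sqrt{1-\nu\gamma^2L^2}$. It is less than one for every admissible step size. A smaller step improves the exponent but slows the method, and the next theorem resolves this trade-off.

**Theorem 3.** Let the start be exact and let $T$ be sufficiently large in terms of $\nu$ and $\rho$. The worst-case value of $\mathbb EF_T$ under Assumption 1, minimized over admissible $\gamma$, is within absolute constant factors of
$$\frac{LR^2\sqrt{\nu\ln T}}{T}.$$

There are three ways to recover the rate $1/T$.

**Theorem 4.** Let Assumption 1 hold, let $\gamma\le1/(4L\max\{1,\sqrt\nu\})$, and put $V_0=F_0+\gamma S_0/2$. Suppose that one of the following holds.

(a) The estimator is unbiased: $\mathbb E[g^t\mid\mathcal F_t]=\nabla_t$.

(b) The estimator satisfies Assumption 2.

(c) Scheme (1) is replaced by $x^{t+1}=x^t-\gamma g^t-\frac{2}{t+4/\rho}(x^t-x^0)$.

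Then
$$\mathbb EF_T\lesssim\frac1T\Big(\frac{R^2}{\gamma}+\Big(\frac1\rho+\frac1{\gamma L}\Big)V_0\Big).$$

Parts (a) and (c) follow from standard arguments, and (c) uses anchoring in the style of Halpern (1967). They show that the loss in Theorem 2 comes from combining bias with scheme (1). Part (b) is the new statement, and its proof starts from the slower rate of Theorem 1.

## 5 Family of Methods

### 5.1 Relative Errors and Compression

**Definition 1.** A possibly random map $\mathcal C$ is a *biased compressor* with parameter $\delta\ge1$ if $\mathbb E\|\mathcal C(v)-v\|^2\le(1-1/\delta)\|v\|^2$ for all $v$.

The standard example is Top-$k$, which keeps $k$ coordinates of largest magnitude and has $\delta=d/k$.

**Inexact gradient descent.** Consider
$$x^{t+1}=x^t-\eta(\nabla_t+\varepsilon_t).\tag{2}$$

**Theorem 5.** Let $\theta\in(0,1)$, $p=\sqrt{1-\theta^2}$ and $0<\eta\le1/L$. If $\mathbb E\|\varepsilon_t\|^2\le\theta^2\,\mathbb E\|\nabla_t\|^2$ for all $t$, then
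$$\mathbb EF_T\le\frac{6}{p^2}\cdot\frac{LR^2}{(1+\eta LT)^p}.$$
Conversely, for every $T$ there are a convex $L$-smooth function and a deterministic map $\mathcal C$ with $\|\mathcal C(v)-v\|\le\theta\|v\|$ for all $v$, such that the method $x^{t+1}=x^t-\eta\,\mathcal C(\nabla_t)$ has
$$F_T\ge\frac{p^3\theta^2}{4}\cdot\frac{LR^2}{(1+\eta LT)^p}.$$

The exponent is the cosine of the largest angle that the error can create between the search direction and the gradient. For the class of biased compressors with parameter $\delta>1$, it equals $1/\sqrt\delta$. So, for fixed $\delta$, reaching accuracy $\epsilon$ takes of order $\epsilon^{-\sqrt\delta}$ iterations in the worst case.

**Top-$k$.** The compressor in Theorem 5 is designed to be bad. Top-$k$ itself also loses a power of $T$.

**Theorem 6.** For all $L,R>0$ and $T\ge1$ there is a convex $L$-smooth function, in an even dimension $d=O(T^{1/20})$, with the following property. For $k=d/2$, any step sizes $\eta_t\in(0,1/L]$ and any way of breaking ties, the method $x^{t+1}=x^t-\eta_t\operatorname{Top}_k(\nabla_t)$ has
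$$F_T\gtrsim LR^2\,T^{-0.99}.$$

### 5.2 Distributed Optimization

Let $f=\frac1n\sum_{i=1}^nf_i$, where every $f_i$ is $L$-smooth.

**EF21.** The estimator is
$$g_i^t=g_i^{t-1}+\mathcal C\big(\nabla f_i(x^t)-g_i^{t-1}\big),\qquad g^t=\frac1n\sum_{i=1}^ng_i^t .$$

**Lemma 1.** EF21 satisfies Assumption 1 with $\rho_1=A=1$, $B=C=2\delta$ and $\rho_2=1/(2\delta)$, so that $\nu\le6\delta^2$. If every $f_i$ is convex, it satisfies Assumption 2 with the same constants.

**Corollary 1.** If every $f_i$ is convex, then EF21 with $g_i^0=\nabla f_i(x^0)$ and $\gamma=1/(10\delta L)$ has $\mathbb EF_T\lesssim\delta LR^2/T$.

Convexity of the average alone is not enough. To state this, we also consider the adaptive step sizes
$$\gamma_t=\kappa\Big(\sum_{s<t}\|g^s\|^2\Big)^{-\alpha},\qquad t\ge1,\tag{3}$$
with fixed $\kappa>0$ and $\alpha\in(0,1)$. The sum is empty at $t=0$, so we let $\gamma_0$ be any fixed positive number. Shestakov et al. (2025) use $\kappa=\delta^{\alpha-1}$ and $\alpha<1/3$.

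**Theorem 7.** Consider EF21 with three workers, $\mathcal C=\operatorname{Top}_{d/2}$ and $g_i^0=\mathcal C(\nabla f_i(x^0))$.

(a) Let $\gamma\le1/L$ be constant, and put $\theta=\gamma L/4000$ and $p=\sqrt{1-\theta^2}$. For every $T$ there are $L$-smooth $f_1,f_2,f_3$ with a convex average such that
$$F_T\gtrsim\theta^2LR^2(1+\gamma LT)^{-p}.$$

(b) Let the step sizes follow (3). For every $p\in(0,1)$ there are $L,R,c>0$ such that, for every $T\ge1$, some $L$-smooth $f_1,f_2,f_3$ with a convex average give $F_T\ge cT^{-p}$.

By Theorem 1 and part (a), the worst-case exponent of this method at small constant steps is $1-\Theta(\gamma^2L^2)$. We do not determine the implied constant. Likewise, for Top-$(d/2)$ gradient descent we only place the exponent between $1/\sqrt2$ and $0.99$.

### 5.3 Finite Sums and Coordinate Methods

**PAGE.** With probability $q$, set $g^t=\nabla_t$. Otherwise, add to $g^{t-1}$ the average of $\nabla f_i(x^t)-\nabla f_i(x^{t-1})$ over $b$ independent uniform indices.

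**Lemma 2.** If every $f_i$ is convex and $L$-smooth, then PAGE satisfies Assumption 2 with $\rho_1=q$, $B=1/b$, $A=C=0$ and $\rho_2=1$.

**JAGUAR.** This estimator refreshes $b$ uniformly chosen coordinates of $g^{t-1}$. It is EF21 with $n=1$ and a compressor with $\delta=d/b$.

**Corollary 2.** With convex components, an exact start and the largest step size allowed in Theorem 4,
$$\text{PAGE: }\ \mathbb EF_T\lesssim\frac{\max\{1,(qb)^{-1/2}\}LR^2+F_0/q}{T},\qquad\quad\text{JAGUAR: }\ \mathbb EF_T\lesssim\frac{dLR^2}{bT}.$$

## Appendix A Convergence Guarantees

We use two standard facts. First, if $\psi$ is $L'$-smooth and $x^+=x-\gamma g$, then (Li et al., 2021, Lemma 2)
$$\psi(x^+)\le\psi(x)-\frac\gamma2\|\nabla\psi(x)\|^2+\frac\gamma2\|g-\nabla\psi(x)\|^2-\frac{1-\gamma L'}{2\gamma}\|x^+-x\|^2.\tag{4}$$
Second, a convex $L$-smooth function satisfies (see Taylor et al., 2017)
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.\tag{5}$$
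In particular, $\|\nabla f(y)-\nabla f(x)\|^2\le L\langle\nabla f(y)-\nabla f(x),y-x\rangle$, which is called cocoercivity. It follows that an exact gradient step of size at most $1/L$ does not increase the distance to $x^*$.

### A.1 Upper Bound

**Lemma 3.** Let $\theta\in(0,1)$, $p=\sqrt{1-\theta^2}$, $\eta\le1/L$ and $\tau\ge1$. Run (2) with arbitrary errors, and put $\beta_t=\|\varepsilon_t\|^2-\theta^2\|\nabla_t\|^2$. Then
$$F_{t+1}\le F_t-\frac{\eta p^2}2\|\nabla_t\|^2+\frac\eta2\beta_t.\tag{6}$$
Moreover, there are numbers $a_t$, depending only on $p$ and $\tau$, with
$$a_0=1,\qquad 0\le a_{t+1}-a_t\le1/\tau,\qquad a_t\ge \mathrm e^{-1}(1+t/\tau)^p,$$
such that
$$a_TF_T\le F_0+\frac{R^2}{2\eta\tau}+\eta\sum_{t=0}^T\|\nabla_t\|^2+\frac{\eta}{2(1-p)}\sum_{t=0}^{T-1}a_t\beta_t.\tag{7}$$

*Proof.* Inequality (6) follows from (4). For (7), replace $f$ by $\eta f$ and $\varepsilon_t$ by $\eta\varepsilon_t$. We may then assume that $\eta=1$ and that $f$ is $1$-smooth.

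*Weights.* Set $a_0=1$, $b_0=1/\tau$, $\tau_t=a_t/b_t$, and
$$a_{t+1}=a_t\Big(1+\frac p{\tau_t}\Big),\qquad b_{t+1}=b_t\Big(1-\frac{1-p}{\tau_t}\Big).$$
Then $\tau_{t+1}=\tau_t\frac{\tau_t+p}{\tau_t+p-1}\ge\tau_t+1$, the $b_t$ are positive and decreasing, and $a_{t+1}-a_t=pb_t\le1/\tau$. Using $\frac{s}{1+s}\le\ln(1+s)\le s$ and $\tau_t\ge t+1$, we get
$$\ln\frac{a_{t+1}}{a_t}-p\ln\frac{\tau_{t+1}}{\tau_t}\ge\frac p{\tau_t+p}-\frac p{\tau_t+p-1}\ge-\frac p{(t+p)(t+p+1)}.$$
The right-hand sides sum to $-1$ over $t\ge0$. Hence $a_t\ge \mathrm e^{-1}(\tau_t/\tau)^p\ge \mathrm e^{-1}(1+t/\tau)^p$.

*Potential.* Put $z_t=x^t-\nabla_t-x^*$ and $\phi_t=F_t-\frac12\|\nabla_t\|^2$. Then $z_t-z_{t+1}=\nabla_{t+1}+\varepsilon_t$, and (5) gives
$$\phi_{t+1}\le\langle\nabla_{t+1},z_{t+1}\rangle,\qquad \phi_{t+1}-\phi_t\le-\langle\nabla_{t+1},\nabla_{t+1}+\varepsilon_t\rangle .$$
Also $\|z_t\|^2\ge\|z_{t+1}\|^2+2\langle z_{t+1},\nabla_{t+1}+\varepsilon_t\rangle$.

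Let $\Phi_t=a_t\phi_t+\frac{b_t}2\|z_t\|^2$. With $v=\nabla_{t+1}$ and $u=z_{t+1}/\tau_t$, these three inequalities give
$$\begin{aligned}
\frac{\Phi_{t+1}-\Phi_t}{a_t}&\le p\langle v,u\rangle-\langle v,v+\varepsilon_t\rangle-\frac{1-p}2\|u\|^2-\langle u,v+\varepsilon_t\rangle\\
&=-\frac{1-p}2\|u+v\|^2-\langle\varepsilon_t,u+v\rangle-\frac{1+p}2\|v\|^2\\
&\le\frac{\|\varepsilon_t\|^2}{2(1-p)}-\frac{1+p}2\|v\|^2\\
&=\frac{\beta_t}{2(1-p)}+\frac{1+p}2\big(\|\nabla_t\|^2-\|\nabla_{t+1}\|^2\big).
\end{aligned}$$
The last line uses $\theta^2=(1-p)(1+p)$.

Multiply by $a_t$ and sum over $t<T$. Since $a_{t+1}-a_t\le1$, summation by parts gives
$$\sum_{t<T}a_t\big(\|\nabla_t\|^2-\|\nabla_{t+1}\|^2\big)\le\sum_{t\le T}\|\nabla_t\|^2-a_T\|\nabla_T\|^2 .$$
Finally, $\Phi_T+\frac{1+p}2a_T\|\nabla_T\|^2\ge a_TF_T$ and $\Phi_0\le F_0+R^2/(2\tau)$. This proves (7). ∎

**Proof of Theorem 1.** Combining the two inequalities of Assumption 1 gives
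$$S_{t+1}\le S_t-\mathbb E\|e^t\|^2+\theta^2\,\mathbb E\|g^t\|^2.\tag{8}$$
Write (1) in the form (2), with $\eta=\gamma/p^2$ and $\varepsilon_t=p^2g^t-\nabla_t$. Admissibility says exactly that $\eta\le1/L$. Expanding the squares gives
$$\beta_t=\|p^2g^t-\nabla_t\|^2-\theta^2\|\nabla_t\|^2=p^2\big(\|e^t\|^2-\theta^2\|g^t\|^2\big).\tag{9}$$
Therefore $\mathbb E\beta_t\le p^2(S_t-S_{t+1})$.

Put $V_t=\mathbb EF_t+\gamma S_t/2$. By (6), $V_{t+1}\le V_t-\frac\gamma2\mathbb E\|\nabla_t\|^2$, so $V_t$ is nonincreasing. We claim that, for every $t$,
$$\gamma\sum_{s\ge t}\mathbb E\|\nabla_s\|^2\le2V_t,\qquad
\gamma\sum_{s\ge t}\mathbb E\|g^s\|^2\le\frac{8V_t}{p^4},\qquad
\gamma\sum_{s\ge t}S_s\le\frac2\rho\Big(\gamma S_t+\frac{8\theta^2V_t}{p^4}\Big).\tag{10}$$

The first bound follows by telescoping. For the second, note that
$$\gamma\sum_{s\ge t}\mathbb E\|\varepsilon_s\|^2\le2\theta^2V_t+p^2\gamma S_t\le2V_t$$
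and that $g^s=(\nabla_s+\varepsilon_s)/p^2$. For the third, sum (8) and, separately, the recursion for $\sigma_s^2$. This shows that both
$$\sum_{s\ge t}\mathbb E\|e^s\|^2\qquad\text{and}\qquad\frac A{\rho_1}\sum_{s\ge t}\mathbb E\sigma_s^2$$
are at most $S_t+\theta^2\sum_{s\ge t}\mathbb E\|g^s\|^2$. Divide them by $\rho_1$ and $\rho_2$, respectively, and add.

Summation by parts, (10) and $\tau\ge1/\rho$ now give
$$\eta\sum_{t<T}a_t\,\mathbb E\beta_t\le\gamma S_0+\frac\gamma\tau\sum_{t\ge0}S_t\le3\gamma S_0+\frac{16\theta^2V_0}{p^4}.$$
Since $2(1-p)\ge\theta^2$, inequality (7) yields
$$a_T\,\mathbb EF_T\le F_0+\frac{R^2}{2\gamma\tau}+\frac{2V_0}{p^2}+\frac{3\gamma S_0}{\theta^2}+\frac{16V_0}{p^4}\le\frac{19}{p^4}\Big(F_0+\frac{R^2}{\gamma\tau}+\frac{\gamma S_0}{\theta^2}\Big).$$
It remains to use the lower bound on $a_T$ and $19\mathrm e<52$. ∎

### A.2 Lower Bound

One Huber function is the worst case for exact gradient descent (Drori and Teboulle, 2014). We use a sum of Huber functions whose starting points have a heavy-tailed distribution.

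The rescaling $f\mapsto Ls^2f(\cdot/s)$, $x^0\mapsto sx^0$, $\gamma\mapsto\gamma/L$ multiplies gradients and errors by $Ls$ and preserves Assumption 1. It therefore suffices to take $L=1$ and bound $F_T/\|x^0-x^*\|^2$ from below.

**Lemma 4.** Let $\theta\in(0,1)$, $p=\sqrt{1-\theta^2}$ and $T\ge1$. Let each $\gamma_t>0$ be a given function of the norms $\|g^s\|$ and $\|e^s\|$, $s\le t$. Put $\Gamma_t=1+\sum_{s<t}\gamma_s$.

Then there are a convex $1$-smooth function in dimension at most $3(T+1)$, with minimizer $0$, a point with $\|x^0\|\le2/(p^2\theta)$, errors $e^t$, and numbers $1=G_0\ge G_1\ge\dots$ such that, for $t\le T$,
$$\|e^t\|^2=\frac{\theta^2G_t}{p^2},\qquad\|g^t\|^2\ge\frac{G_t}{p^2},\qquad G_t\ge\Gamma_t^{-1-p},\qquad F_t\ge\frac{\Gamma_t^{-p}}p .$$
In particular, $\|e^t\|$ is nonincreasing and $\|e^t\|\le\theta\|g^t\|$.

*Proof.* We first work in a Hilbert space. Let $\pi$ be the Pareto law on $[1,\infty)$ with $\pi([m,\infty))=m^{-(1+p)/p}$. Conditionally on $y\ge m$, the ratio $Y=y/m$ has
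$$\mathbb EY=1+p,\qquad\mathbb EY^2=\frac{1+p}{1-p},\qquad\operatorname{Var}Y=\frac{p^2(1+p)}{1-p}.\tag{11}$$

Let $h(s)=s^2/2$ for $|s|\le1$ and $h(s)=|s|-1/2$ otherwise. On $L^2(\pi)$, define
$$f(x)=\int h(x(y))\,\pi(dy),\qquad x^0(y)=1+\frac{y-1}{p^2}.$$
The function $f$ is convex and $1$-smooth, its minimum is $f(0)=0$, and $\nabla f(x)=h'\circ x$. Since $0<x^0(y)\le y/p^2$, (11) gives $\|x^0\|\le(1+p)/(p^2\theta)$.

Define increasing thresholds and the errors by
$$m_0=1,\qquad m_{t+1}=m_t\,\frac{\Gamma_t+\gamma_t}{\Gamma_t+(1-p)\gamma_t},\qquad e^t(y)=\frac{1-p}{p^2}\Big(1+p-\frac y{m_t}\Big)\mathbf 1\{y\ge m_t\}.$$
We claim that
$$x^t(y)=1+\frac{\Gamma_t}{p^2}\Big(\frac y{m_t}-1\Big)\qquad\text{for }y\ge m_t.\tag{12}$$
This holds for $t=0$. If it holds for $t$, then on $\{y\ge m_t\}$ we have $\nabla_t(y)=1$ and
$$g^t(y)=\frac{1-(1-p)y/m_t}{p^2}.$$
Substituting into (1) gives (12) for $t+1$, in fact on the whole set $\{y\ge m_t\}$.

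Let $G_t=\pi([m_t,\infty))$. By (11), $e^t$ has mean zero on $\{y\ge m_t\}$ and $\|e^t\|^2=\theta^2G_t/p^2$. The part of $g^t$ on this set therefore has squared norm $G_t+\|e^t\|^2=G_t/p^2$.

Since $(1+s)^{1-p}\le1+(1-p)s$ for $s\ge0$, we have $m_{t+1}/m_t\le(\Gamma_{t+1}/\Gamma_t)^p$. Thus $m_t\le\Gamma_t^p$ and $G_t\ge\Gamma_t^{-1-p}$. By (11) and (12),
$$F_t\ge\int_{y\ge m_t}\big(x^t(y)-1\big)\,\pi(dy)=\frac{\Gamma_tG_t}p\ge\frac{\Gamma_t^{-p}}p .$$

*Finite dimension.* The argument used only the moments of order $0$, $1$ and $2$ of $\pi$ on the sets $[m_t,\infty)$. Consider the intervals $[m_t,m_{t+1})$ for $t<T$, and $[m_T,\infty)$. On each of them, replace $\pi$ by a measure with at most three atoms in that interval and the same three moments. Carathéodory's theorem, applied to the mean of $(y,y^2)$, shows that this is possible.

The replacements can be made in order. Indeed, $\gamma_t$, and hence $m_{t+1}$, depends only on the atoms already chosen below $m_t$ and on the three moments on $[m_t,\infty)$. The resulting $L^2$ space is Euclidean, of dimension at most $3(T+1)$. ∎

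**Lemma 5.** Let $\gamma$ be constant and $\theta=\gamma L\sqrt\nu$. A deterministic estimator satisfies Assumption 1 with an exact start if:

1. $e^0=e^1=0$;
2. for $t\ge2$, the norms $\|e^t\|$ are nonincreasing and $\|e^t\|\le\theta\|g^t\|$;
3. $\|e^2\|^2\le\theta^2\rho_1\rho_2\min\{\|g^0\|^2,\|g^1\|^2\}$.

*Proof.* Put $r_t=L^2\|x^t-x^{t-1}\|^2=\theta^2\|g^{t-1}\|^2/\nu$. Then $r_1,r_2\ge\|e^2\|^2/(\nu\rho_1\rho_2)$, and $r_t\ge\|e^t\|^2/\nu$ for all $t\ge2$.

Define $\sigma_0=0$ and $\sigma_t^2=(1-\rho_2)\sigma_{t-1}^2+Cr_t$, so that the second inequality of Assumption 1 is an equality. By induction, $\sigma_{t-1}^2\ge C\|e^t\|^2/(\rho_2\nu)$ for $t\ge2$.

The first inequality is trivial for $t=1$. For $t=2$, its right-hand side is $ACr_1+Br_2\ge\|e^2\|^2$. For $t\ge3$, its right-hand side is at least
$$\Big(1-\rho_1+\frac{AC}{\rho_2\nu}+\frac B\nu\Big)\|e^t\|^2=\|e^t\|^2.\qquad∎$$

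**Proof of Theorem 2.** Take the instance of Lemma 4 with constant step $\gamma\le1$. We add two exact steps at the beginning, as follows. Add an atom of mass $M=1/(\rho_1\rho_2p^2)$, with initial value $1$, on which no error is ever made. Then raise all initial values by $2\gamma$, and put $e^0=e^1=0$.

During the first two steps, the gradient equals $1$ on every atom. So $\|g^0\|^2,\|g^1\|^2\ge M$, and at time $2$ the original atoms are at the starting point of Lemma 4. From then on use the errors of Lemma 4, and use zero errors after the horizon. Lemma 5 applies.

The new starting point satisfies
$$\|x^0\|\le\frac2{p^2\theta}+5\sqrt M\le\frac7{p^2\theta\rho},\tag{13}$$
and $F_T\ge(1+\gamma T)^{-p}/p$. Dividing by $\|x^0\|^2$ and rescaling proves the theorem. ∎

### A.3 Tuned Step Size

**Proof of Theorem 3.** For the upper bound, choose $\theta=(\ln T)^{-1/2}$ and $\tau=1/(\gamma L)$ in Theorem 1. These choices are allowed for large $T$. Since $1-p\le\theta^2$,
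$$\mathbb EF_T\lesssim LR^2(1+\gamma LT)^{-p}\le\frac{LR^2\,T^{\theta^2}}{\gamma LT}=\frac{\mathrm eLR^2\sqrt{\nu\ln T}}T .$$

For the lower bound, let $L=1$, fix an admissible $\gamma$, and put $\lambda=\min\{1,1/(2\gamma T)\}$. Then $(1-\gamma\lambda)^T\ge1/2$.

*Case 1: $\theta\le2(\ln T)^{-1/2}$.* Exact gradient descent on $\lambda w^2/2$ gives $F_T\ge\lambda R^2/8\gtrsim R^2\sqrt{\nu\ln T}/T$.

*Case 2: $\theta>2(\ln T)^{-1/2}$.* For large $T$ we have $\lambda=1/(2\gamma T)$. Use the construction of Theorem 2 with $\theta'=(\ln T)^{-1/2}$ and $p'=\sqrt{1-\theta'^2}$ in place of $\theta$ and $p$. By the first bound in (13), $\|x^0\|\le3\sqrt{\ln T}$ for large $T$.

Add a coordinate $w$ with objective $\lambda w^2/2$ and $w^0=0$. At each time $t\ge2$, make the error $-\frac\theta2\sqrt{G_{t-2}}$ in this coordinate. The total squared error is
$$\Big(\frac{\theta'^2}{p'^2}+\frac{\theta^2}4\Big)G_{t-2}\le\frac{\theta^2G_{t-2}}{p'^2},$$
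so Lemma 5 still applies. Since $\sqrt{G_s}\ge1/(1+\gamma s)$, for large $T$ we have
$$w^T\ge\frac\theta4\sum_{s=0}^{T-3}\frac\gamma{1+\gamma s}\ge\frac\theta4\ln\big(1+\gamma(T-2)\big)\ge\frac\theta8\ln T .$$
Consequently,
$$\frac{F_T}{\|x^0\|^2}\gtrsim\frac{\theta^2\ln T}{\gamma T}=\frac{\theta\sqrt\nu\,\ln T}T\ge\frac{\sqrt{\nu\ln T}}T.\qquad∎$$

### A.4 Recovering the Rate $1/T$

**Proof of Theorem 4(a).** Unbiasedness and convexity give
$$2\gamma\,\mathbb EF_t\le\mathbb E\|x^t-x^*\|^2-\mathbb E\|x^{t+1}-x^*\|^2+\gamma^2\,\mathbb E\|g^t\|^2 .$$
Summing and using (10), we get $\sum_tV_t\lesssim R^2/\gamma+V_0/\rho$. The claim follows because $V_t$ is nonincreasing. ∎

**Proof of Theorem 4(b).** Increase $B$ until $\theta=1/2$. This preserves Assumption 2, the values $S_t$ and admissibility. Put
$$\tau=\Big\lceil\max\Big\{\frac1\rho,\frac1{\gamma L}\Big\}\Big\rceil,\qquad W=V_0+\frac{R^2}{\gamma\tau},\qquad t_k=2^k\tau .$$
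We first show that the errors are summable, which is the condition of Schmidt et al. (2011).

*Step 1: a second monotone quantity.* Let $D=\nabla_{t+1}-\nabla_t$ and $Q_t=L\langle D,x^{t+1}-x^t\rangle$. Then
$$Q_t=\frac{\gamma L}2\big(\|\nabla_t\|^2-\|\nabla_{t+1}\|^2+\|D\|^2\big)-\gamma L\langle D,e^t\rangle .$$
We have $\|D\|^2\le Q_t$, $\gamma L\le1/2$, and $\gamma L|\langle D,e^t\rangle|\le\frac14\|D\|^2+\gamma^2L^2\|e^t\|^2$. Hence
$$Q_t\le\gamma L\big(\|\nabla_t\|^2-\|\nabla_{t+1}\|^2\big)+2\gamma^2L^2\|e^t\|^2 .$$
Assumption 2 gives $S_{t+1}\le S_t-\mathbb E\|e^t\|^2+\nu\,\mathbb EQ_t$, where $\nu=1/(4\gamma^2L^2)$. So $H_t=S_t+\frac1{4\gamma L}\mathbb E\|\nabla_t\|^2$ satisfies
$$H_{t+1}\le H_t-\tfrac12\mathbb E\|e^t\|^2,\qquad\gamma H_0\le2V_0.\tag{14}$$

*Step 2: bounded iterates.* By (10), $\gamma\sum_{s\ge t}H_s\lesssim\tau V_t$. Since $H_t$ is nonincreasing,
$$\gamma H_{t_{k+1}}\lesssim2^{-k}V_{t_k}.\tag{15}$$
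Using $V_t\le W$ in (15) gives $\gamma S_{t_k}\lesssim2^{-k}W$. Together with Theorem 1, this gives $V_{t_k}\lesssim2^{-pk}W$. A second use of (15) then gives $\gamma H_{t_k}\lesssim2^{-(1+p)k}W$.

Apply (14) and the Cauchy–Schwarz inequality on $[0,t_0)$ and on each block $[t_k,t_{k+1})$:
$$\gamma\sum_{t\ge0}\sqrt{\mathbb E\|e^t\|^2}\le\gamma\sqrt{2\tau H_0}+\gamma\sum_{k\ge0}\sqrt{2t_kH_{t_k}}\lesssim\sqrt{\gamma\tau W}.$$
Since $\|x^{t+1}-x^*\|\le\|x^t-x^*\|+\gamma\|e^t\|$, it follows that $\mathbb E\|x^t-x^*\|^2\lesssim\gamma\tau W$ for all $t$.

*Step 3: the rate.* By convexity and Step 2, $\mathbb EF_s\lesssim(\gamma\tau W\,\mathbb E\|\nabla_s\|^2)^{1/2}$. Average $V_s$ over $t_k\le s<t_{k+1}$ and use (10):
$$V_{t_{k+1}}\lesssim\sqrt{2^{-k}WV_{t_k}}+2^{-k}V_{t_k}\lesssim\sqrt{2^{-k}WV_{t_k}}.$$
Thus $u_k=2^kV_{t_k}/W$ satisfies $u_0\le1$ and $u_{k+1}\lesssim\sqrt{u_k}$, so $u_k\lesssim1$. Monotonicity gives $V_T\lesssim\tau W/T$ for all $T\ge1$. ∎

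**Proof of Theorem 4(c).** Put $\tau=4/\rho$, $\lambda_t=2/(\gamma(t+\tau))$ and $\psi_t=f+\frac{\lambda_t}2\|\cdot-x^0\|^2$. The update is a gradient step on $\psi_t$ with error $e^t$. By Assumption 1, $\tilde S_t=\mathbb E[2\|e^t\|^2/\rho_1+4A\sigma_t^2/(\rho_1\rho_2)]$ satisfies
$$\tilde S_{t+1}\le(1-\rho/2)\tilde S_t-\mathbb E\|e^t\|^2+4\nu L^2\,\mathbb E\|x^{t+1}-x^t\|^2 .$$
Strong convexity gives
$$\|\nabla\psi_t(x^t)\|^2\ge2\lambda_t\big(\psi_t(x^t)-f(x^*)-\lambda_tR^2/2\big).$$
Also $\psi_{t+1}\le\psi_t$, $\gamma\lambda_t\le\rho/2$ and $1-\gamma(L+\lambda_t)\ge1/4\ge4\theta^2$. By (4), the quantity $U_t=\mathbb E\psi_t(x^t)-f(x^*)+\gamma\tilde S_t/2$ therefore satisfies
$$U_{t+1}\le\Big(1-\frac2{t+\tau}\Big)U_t+\frac{2R^2}{\gamma(t+\tau)^2}.$$
Multiply by $(t+\tau)(t+\tau-1)$ and telescope. This gives $U_T\le(\tau U_0+2R^2/\gamma)/T$, and $U_0\le4V_0$. ∎

## Appendix B Family of Estimators

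### B.1 Relative Errors

**Proof of Theorem 5.** Here $\mathbb E\beta_t\le0$. By (6), $\eta\sum_t\mathbb E\|\nabla_t\|^2\le2F_0/p^2\le LR^2/p^2$. Taking $\tau=1/(\eta L)$ in (7) gives $a_T\,\mathbb EF_T\le2LR^2/p^2$, which proves the upper bound.

For the lower bound, let $L=1$ and apply Lemma 4 with $\gamma=p^2\eta$. By (9), $\|p^2g^t-\nabla_t\|\le\theta\|\nabla_t\|$.

The gradients $\nabla_0,\dots,\nabla_T$ are distinct. Indeed, on the atoms in $[m_{t-1},m_t)$ we have $\nabla_t<1$, whereas $\nabla_s=1$ there for all $s<t$. We may therefore define $\mathcal C(\nabla_t)=p^2g^t$ for $t\le T$, and $\mathcal C(v)=v$ elsewhere. The compressed method follows the trajectory of Lemma 4, so
$$\frac{F_T}{\|x^0\|^2}\ge\frac{p^3\theta^2}4(1+\eta T)^{-p}.\qquad∎$$

### B.2 Top-$k$

**Proof of Theorem 6.** The objective is a sum of terms that the method removes one at a time. While it removes one term, it enlarges the arguments of the next four.

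*Construction.* Let $\epsilon=10^{-3}$ and $w_j=\epsilon^{2j}$. Let $J\ge2$ be the least integer with $(1.1\cdot10^6)^{J-1}\ge T$.

Take $d=2^{J+5}=O(T^{1/20})$, and identify $\mathbb R^d$ with the functions of independent uniform signs $\chi_0,\dots,\chi_{J+4}$. We use the inner product $\langle u,v\rangle=\mathbb E[uv]$. This rescales all coordinates equally and does not affect Top-$k$. For $1\le j\le J$, put
$$\zeta_j=\operatorname{sign}(\chi_{j-1}-\chi_{j+1}-\chi_{j+2}-\chi_{j+3}-\chi_{j+4}),\qquad v_j=\chi_j+\epsilon\zeta_j,\qquad s_j(x)=\langle v_j,x\rangle .$$
A majority of five signs has correlation $3/8$ with each of them. Hence
$$c_{ij}:=\langle\chi_i,\chi_j+\zeta_j\rangle=\begin{cases}1,&i=j,\\ 3/8,&i=j-1,\\ -3/8,&j<i\le j+4,\\ 0,&\text{otherwise.}\end{cases}$$
Define
$$f(x)=\sum_{j=1}^J\int_0^{s_j(x)}\min\{\max\{s,0\},w_j\}\,ds,\qquad x^0=10^4\chi_1 .$$

The function $f$ is convex, with minimum $f(0)=0$. The $\chi_j$ are orthonormal. The Gram matrix of the $\zeta_j$ has norm at most $11$, because $\langle\zeta_i,\zeta_j\rangle=0$ for $|i-j|\ge6$. Since $(1+\epsilon\sqrt{11})^2\le2$, the function $f$ is $2$-smooth. We take $L=2$, and set $\eta_t=1/2$ after time $T$. Initially $s_1=10^4$, $s_2=3.75$, and $s_j=0$ for $j\ge3$.

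Call a step *main of type $j$* if $s_1,\dots,s_{j-1}\le0$ and $s_j\ge w_j$. Call it an *exit step of type $j$* if $s_1,\dots,s_{j-1}\le0$, $0<s_j<w_j$ and $s_{j+1}\ge w_{j+1}$.

*Main steps.* Here $\nabla f=w_j(v_j+r)$, where $r$ is a combination of the $v_i$ with $i>j$ and $\|r\|_\infty\le2\epsilon^2$. We have $|v_j|=1+\epsilon$ on the set $\{\chi_j=\zeta_j\}$, which contains exactly half of the coordinates, and $|v_j|=1-\epsilon$ elsewhere. So Top-$k$ selects this set, and
$$\operatorname{Top}_k\big(w_j(v_j+r)\big)=\frac{w_j}2(\chi_j+\zeta_j+\xi),\qquad\|\xi\|\le2\epsilon.\tag{16}$$

Call $\eta_tw_j/2$ the *length* of the step. By (16), a main step of length $\lambda$ changes $s_i$ by $-\lambda c_{ij}$, up to an error of at most $4\epsilon\lambda$. If $i\le j-6$, it does not change $s_i$ at all. This is because the vector in (16) depends only on $\chi_{j-1},\chi_j,\dots$, while $v_i$ has mean zero and is independent of these signs.

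*Exit steps.* Here $\nabla f=s_jv_j+u$, where $u$ has the form of the gradient in a main step of type $j+1$. Top-$k$ is a monotone map, because it selects a subgradient of the convex function $\max_{|I|=k}\frac12\|v_I\|^2$. Thus
$$\langle v_j,\operatorname{Top}_k(\nabla f)\rangle\ge\langle v_j,\operatorname{Top}_k(u)\rangle\ge\frac{w_{j+1}}2\Big(\frac38-4\epsilon\Big)\ge\frac{w_{j+1}}8 .$$
Consecutive exit steps of type $j$ therefore have total step size at most $8/\epsilon^2+1/2$. Since $\|\nabla f\|\le2w_j$ during these steps, they move $x$ by at most $17w_{j-1}$. One such run for each $j$ changes any $s_i$ by at most $20$ in total.

*Induction.* We claim that, for $j=1,2,\dots$, the method makes a run of main steps of type $j$ and then a run of exit steps of type $j$, until it reaches a main step of type $J$. Let $\lambda_j$ be the total length of the $j$th main run. Put $\Lambda_j=\sum_{i\le j}\lambda_i$, with $\Lambda_j=0$ for $j\le0$. We claim also that
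$$\Lambda_1\ge9900,\qquad0.1\Lambda_{j-1}\le\lambda_j\le0.4\Lambda_{j-1}\quad(j\ge2).\tag{17}$$
We prove both claims by induction over the steps. The first main run lowers $s_1$ from $10^4$ to below $w_1$, so $\Lambda_1\ge9900$. Three further facts are needed.

1. *The next term is large.* Let $j\ge2$. Throughout the exit run of type $j-1$, including its end, $s_j$ differs from $\frac38(\Lambda_{j-1}-\Lambda_{j-5})$ by at most $4\epsilon\Lambda_{j-1}+24$. By (17), $\Lambda_{j-5}\le1.1^{-4}\Lambda_{j-1}$. Hence
$$0.112\,\Lambda_{j-1}\le s_j\le0.382\,\Lambda_{j-1}.\tag{18}$$
In particular $s_j\ge w_j$, as exit steps require.

2. *The next main run has the claimed length.* Each main step of type $j$ lowers $s_j$ by less than $w_j$, at a rate between $1-4\epsilon$ and $1+4\epsilon$ per unit length. So $s_j$ stays positive. By (18), the accumulated length never exceeds $0.4\Lambda_{j-1}$, and it is at least $0.1\Lambda_{j-1}$ when $s_j$ falls below $w_j$.

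3. *Removed terms stay inactive.* After the exit run of type $i$ we have $s_i\le0$. The main run of type $i+1$ lowers $s_i$ at every step, by at least $0.037\Lambda_i$ in total. All later steps raise it by at most $4\epsilon\cdot1.4^5\Lambda_i+20\le0.024\Lambda_i$.

This completes the induction.

*Conclusion.* By (17), $\lambda_{J-1}\ge\Lambda_{J-1}/11\ge1.1^{J-1}$. So the main run of type $J-1$ has at least $\lambda_{J-1}/w_{J-1}\ge T$ steps. The value of $f$ never increases, because $\eta_t\le1/L$. By (18),
$$F_T\ge0.1\,w_J\Lambda_{J-1}\ge(1.1\cdot10^{-6})^J\ge(1.1\cdot10^6)^{-0.99J}\gtrsim T^{-0.99}.$$
Here $L$ and $\|x^0\|$ are absolute constants, and rescaling finishes the proof. ∎

### B.3 EF21, PAGE and JAGUAR

Put $D_t=\frac1n\sum_i\|\nabla f_i(x^t)-\nabla f_i(x^{t-1})\|^2$. Smoothness gives $D_t\le L^2\|x^t-x^{t-1}\|^2$. If every $f_i$ is convex, cocoercivity gives $D_t\le L\langle\nabla_t-\nabla_{t-1},x^t-x^{t-1}\rangle$.

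**Proof of Lemmas 1 and 2.** For EF21, let $\sigma_t^2=\frac1n\sum_i\|g_i^t-\nabla f_i(x^t)\|^2$, so that $\|e^t\|^2\le\sigma_t^2$. As in Richtárik et al. (2021), Definition 1 and Young's inequality give
$$\mathbb E[\sigma_t^2\mid\mathcal F_t]\le\Big(1-\frac1\delta\Big)\Big[\Big(1+\frac1{2\delta}\Big)\sigma_{t-1}^2+(1+2\delta)D_t\Big]\le\Big(1-\frac1{2\delta}\Big)\sigma_{t-1}^2+2\delta D_t .$$

For PAGE, the error is zero with probability $q$. Otherwise it is $e^{t-1}$ plus a centered vector of variance at most $D_t/b$. Hence $\mathbb E[\|e^t\|^2\mid\mathcal F_t]\le(1-q)\|e^{t-1}\|^2+D_t/b$. ∎

Corollaries 1 and 2 follow from Theorem 4(b) and $F_0\le LR^2/2$.

**Proof of Theorem 7.** We make EF21 reproduce the errors of Lemma 4. One worker always spends its $k$ coordinates on a block that does not affect $f$.

*Step 1: the base trajectory.* Let $\bar\gamma=\gamma$ in case (a). In case (b), let $\bar\gamma=\max\{\gamma_0,\kappa\}$ and $\theta=\sqrt{1-p^2}$. Choose $0<\ell\le(1-\theta)/\bar\gamma$.

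Take the instance of Lemma 4 and replace its objective $f_0$ by $\bar f(z)=f_0(\ell z)/\ell$. This function on $\mathbb R^m$ is $\ell$-smooth, and a step $\gamma_t$ for it corresponds to a step $\ell\gamma_t$ in Lemma 4. Denote its iterates, estimates and errors by $z^t$, $\bar g^t$ and $\bar e^t$.

In case (b), compute the steps by (3) with $\|\bar g^s\|^2+2\|\bar e^s\|^2$ in place of $\|g^s\|^2$. Since $\|\bar g^0\|\ge1$, all steps are at most $\bar\gamma$. In both cases,
$$\|z^0\|\le\frac2{p^2\theta\ell},\qquad\bar f(z^T)\ge\frac{(1+\ell\bar\gamma T)^{-p}}{p\ell}.\tag{19}$$
Smoothness and $\|\bar e^t\|\le\theta\|\bar g^t\|$ give
$$\bar f(z^t)-\bar f(z^{t+1})\ge\frac{1-\theta}2\gamma_t\|\bar g^t\|^2.\tag{20}$$

Let $\underline\gamma=\min_{t<T}\gamma_t$. For $s>t$, convexity gives $\bar f(z^t)-\bar f(z^s)\le2\|\bar g^t\|\,\|z^t-z^s\|$. Together with (20) and the monotonicity of $\|\bar e^t\|$, this yields
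$$\|z^t-z^s\|\ge2r_t\ge r_t+r_s,\qquad r_t:=\frac{(1-\theta)\underline\gamma}{8\theta}\|\bar e^t\|.\tag{21}$$

*Step 2: spreading the errors over the coordinates.* We use a simple form of Kashin's representation (see Lyubarskii and Vershynin, 2010). Let $N=2^m$, and let the rows of $U\in\mathbb R^{N\times m}$ be all sign vectors divided by $\sqrt N$. Then $U^\top U=I$, and Khintchine's inequality gives $\|Uv\|_1\ge\sqrt{N/3}\,\|v\|$.

The set $U^\top[-1,1]^N$ has support function $\|Uv\|_1$, so it contains the ball of radius $\sqrt{N/3}$. Thus $\bar e^t=U^\top a^t$ for some $a^t$ with $\|a^t\|_\infty\le\sqrt{3/N}\,\|\bar e^t\|$.

Put $k=2N$. Append $N$ zero rows to $U$ and $N$ equal entries to $a^t$, chosen so that
$$U^\top a^t=\bar e^t,\qquad\|a^t\|^2=3\|\bar e^t\|^2,\qquad\|a^t\|_\infty\le\sqrt{6/k}\,\|\bar e^t\| .$$
Let $b^t\in\mathbb R^k$ have all entries equal to $3(-1)^t\|\bar e^t\|/\sqrt k$.

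On $\mathbb R^d=\mathbb R^k\times\mathbb R^k$, define $f(u,w)=\bar f(U^\top u)$ and
$$x^0=(Uz^0,0),\qquad g^t=\big(U\nabla\bar f(z^t)+a^t,\,0\big),\qquad x^{t+1}=x^t-\gamma_tg^t .$$
The matrix $U^\top$ maps the first block of $x^t$ to $z^t$. Hence $f(x^t)=\bar f(z^t)$, and by (21) the open balls of radii $r_t$ about the points $x^t$, $t<T$, are disjoint. Also $\|g^t\|^2=\|\bar g^t\|^2+2\|\bar e^t\|^2$, so in case (b) the steps obey (3).

*Step 3: the local functions.* Consider the bump
$$x\mapsto\langle v,x-x^t\rangle\,\max\{0,\,1-\|x-x^t\|^2/r_t^2\}^2 .$$
It vanishes outside the $t$th ball and has gradient $v$ at $x^t$. Direct differentiation shows that it is $(12\|v\|/r_t)$-smooth. Summing such bumps over the disjoint balls gives functions $\Psi_a$ and $\Psi_b$ with
$$\nabla\Psi_a(x^t)=(a^t,0),\qquad\nabla\Psi_b(x^t)=(0,b^t).$$
Both are $K$-smooth, where $K=288\theta/((1-\theta)\underline\gamma)$. Set
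$$f_1=3(\Psi_b-\Psi_a),\qquad f_2=3(f+\Psi_a),\qquad f_3=-3\Psi_b .$$
These functions are $(3\ell+6K)$-smooth, and their average is $f$.

We check by induction that EF21 produces the points $x^t$. The gradients of worker 2 at these points are supported on the first block, and those of worker 3 on the second. Top-$k$ therefore transmits their residuals exactly.

Worker 1 compresses $3(-a^t,\,b^t-b^{t-1})$, where $b^{-1}=0$. The signs of $b^t$ alternate, so every entry of $b^t-b^{t-1}$ has magnitude at least $3\|\bar e^t\|/\sqrt k>\|a^t\|_\infty$. Top-$k$ keeps exactly the second block, and $g_1^t=3(0,b^t)$. The average of the three estimates is $\nabla f(x^t)+(a^t,0)=g^t$, as required.

*Step 4: the parameters.* In case (a), take $\ell=L/6$. With $\theta=\gamma L/4000$ we have $3\ell+6K\le L$. Now (19) and rescaling give the claim.

In case (b), take $\ell=(1-\theta)/\bar\gamma$ and put $\Sigma=\sum_{t<T}\|g^t\|^2$. By (3), (19) and (20),
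$$\Sigma\,\min\{\gamma_0,\kappa\Sigma^{-\alpha}\}\le\sum_{t<T}\gamma_t\|g^t\|^2\le\frac{6\bar f(z^0)}{1-\theta}\le\frac{12}{(1-\theta)p^4\theta^2\ell}.$$
Since $\alpha<1$, this bounds $\Sigma$ independently of $T$. Hence $\underline\gamma$ is bounded below, and $3\ell+6K$ is bounded above, independently of $T$. The claim follows from (19). ∎
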